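\documentclass{elsarticle}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\post}{\hat\rho_\lambda}

\begin{document}
\begin{frontmatter}
\title{How large can a fully connected deep neural network with Gaussian priors be? The exact PAC-Bayesian price of width and depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Risk bounds for fully connected neural networks with standard Gaussian priors are proved for architectures tuned to the sample size $n$. We ask what happens when the network is larger. Consider a ReLU network with $L$ hidden layers of width $D\gtrsim\log n$, truncated output and independent $\mathcal N(0,1)$ priors, large enough to approximate the target. We show that the worst-case excess risk of the Gibbs posterior over a $\beta$-H\"older ball has the exact order
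\[
n^{-\frac{2\beta}{2\beta+d}}+\min\Big\{1,\ \frac Dn+\frac{L}{nD}+\min\Big[\frac{L\log D}{n},\Big(\frac Dn\Big)^{2/3}\Big]\Big\},
\]
in nonparametric regression and in classification with logistic loss. The method is therefore consistent if and only if $D=o(n)$ and $L=o(nD)$, which allows almost $n^4$ parameters. The exponent $2/3$ comes from a regime in which the risk does not depend on the depth. There, posterior draws are step functions with about $(n/D)^{1/3}$ levels, and the level at an input is set by a layer in which all neurons are switched off.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Deep neural networks (DNNs) attain nearly minimax rates in nonparametric regression, whether they are sparse \cite{SH} or fully connected \cite{KL}. For empirical risk minimization, the remaining logarithmic factors were recently removed \cite{Nagler}. On the Bayesian side, the simplest prior gives every weight and bias an independent $\mathcal N(0,1)$ distribution. Posterior contraction under this prior is proved in \cite{KK}. Mai \cite{Mai} gives PAC-Bayesian risk bounds for the corresponding Gibbs posterior, and proposes in particular a square network with $L\asymp D\asymp(n/\log n)^{d/(4(2\beta+d))}$.

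These results use essentially the smallest network that approximates the target. The usual argument confines every parameter to a short interval. It leads to a complexity term of order at least $L^2D^2/n$, and so gives nothing once $LD\ge\sqrt n$. There is reason to expect trouble with larger networks. Since the prior is not normalized, each layer multiplies the signal by about $\sqrt{D/2}$, and a typical output has size roughly $(D/2)^{L/2}$. How large can the network be before the method really deteriorates, and how does it deteriorate?

We answer both questions with upper and lower bounds that match up to constants. The number of parameters does not govern the risk. For instance, the side of the square network of \cite{Mai} can be raised almost to the fourth power without changing the rate. Moreover, the explosion of the signal has a cost only up to a certain depth. Beyond that depth the posterior stops compensating for it. Instead it switches off an entire layer, at a position that depends on the input, and the remaining layers produce the prediction from their biases. The network then behaves like a histogram in which each bin costs $D$ units of Kullback--Leibler divergence.

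\textit{More on related works and our contributions}:
Oversized networks are known to work under specially designed heavy-tailed priors \cite{CE,ACE}, and priors on the width are treated in \cite{KK,NWA}. The closest works for ordinary priors are \cite{NW,WY,Buz}. Nagayasu and Watanabe \cite{NW} fix the architecture, let $n\to\infty$, and bound the coefficient of $\log n$ in the free energy by the size of the true network. Wang and Yang \cite{WY} derive PAC-Bayesian bounds in that setting. We borrow from \cite{NW} the idea of switching off redundant neurons by negative parameters. The price of doing so is part of their unspecified additive constant. Buzaglo et al.\ \cite{Buz} bound the sample complexity of quantized networks with a narrow teacher of the same depth, and their bounds are at least of order $LD$. Our price is at most of order $D+L\log D$, and it is sharp. To our knowledge, the lower bounds and the step-function regime are new. Among our tools, the approximation theorem is due to Nagler \cite{Nagler}, and the drift of order $1/D$ in the log-angle between two inputs was found, for networks without biases, by Jakub and Nica \cite{JN}.

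\paragraph{Structure of the paper} Section \ref{s2} defines the network and the prior. Section \ref{s3} gives the results for regression, and Section \ref{s4} those for classification. All proofs are in \ref{sp}.

\section{Notations and definitions}\label{s2}
\subsection{Notations}

Let $\mu$ be Lebesgue measure on $[0,1]^d$. We write $\|\cdot\|$ for the norm of $L^2(\mu)$ and $|\cdot|$ for the Euclidean norm. For $\beta>0$ and $m=\lceil\beta\rceil-1$, the H\"older ball $\mathcal H^\beta$ consists of the functions whose partial derivatives of orders $0,\dots,m$ are bounded by $1$, those of order $m$ being $(\beta-m)$-H\"older with constant $1$ for the maximum norm. Put
\[
\psi_n=n^{-2\beta/(2\beta+d)},\qquad S_n=n\psi_n=n^{d/(2\beta+d)}.
\]
Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may change from line to line. Unless stated otherwise, they depend only on $d,\beta$ and on the parameters $\sigma,\varsigma,\tau$ introduced below.

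\subsection{Fully connected deep neural networks}

Let $\phi(z)=\max(z,0)$. With $x^{(0)}=x$, define
\begin{gather*}
x^{(j)}=\phi(W_jx^{(j-1)}+b_j)\in\mathbb R^D,\qquad j=1,\dots,L,\\
g_\theta(x)=W_{L+1}x^{(L)}+b_{L+1},\qquad f_\theta(x)=\max\{-1,\min\{1,g_\theta(x)\}\}.
\end{gather*}
The truncation, used also in \cite{KK}, enforces the bound on the output assumed in \cite{Mai}. Under the prior $\pi$, all coordinates of $\theta=(W_j,b_j)_{j\le L+1}$ are independent $\mathcal N(0,1)$. We say that layer $j$ is \emph{dead at $x$} if $x^{(j)}=0$.

\begin{assume}\label{a1}
We have $n\ge3$, $L\ge L_0$ and $D\ge D_0\log n$, where $L_0,D_0$ are sufficiently large constants.
\end{assume}

For comparison, let $\mathcal F(w,\ell)$ be the set of ReLU networks mapping $[0,1]^d$ into $[-1,1]$, with $\ell$ hidden layers of width at most $w$ and all parameters in $[-1,1]$.

\section{Nonparametric regression}\label{s3}
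\subsection{Problem setting}

We observe $n$ independent copies of $(X,Y)$, where $X\sim\mu$, $Y=f_0(X)+\epsilon$, $\E(\epsilon|X)=0$ and $\|f_0\|_\infty\le1$. Let $R(\theta)$ and $r_n(\theta)$ be the risk and the empirical risk of $f_\theta$ for the squared loss. As in \cite{Mai}, we study the Gibbs posterior and its excess risk,
\[
\post(d\theta)\propto e^{-\lambda r_n(\theta)}\pi(d\theta),\qquad
\Ex(f_0)=\E\,\E_{\theta\sim\post}[R(\theta)]-R(f_0).
\]

\begin{assume}\label{a2}
For all integers $k\ge2$, $\E(|\epsilon|^k|X)\le\frac{k!}2\sigma^2\varsigma^{k-2}$. Moreover $\lambda=\tau n$ for a fixed $\tau$ with $0<\tau\le1/(8\max\{1,\sigma^2,\varsigma\})$.
\end{assume}

This covers the noise condition and the choice of $\lambda$ in \cite{Mai}.

\subsection{Exact order of the excess risk}

Define the \emph{price of the architecture} by
\[
\Delta_n=\min\Big\{1,\frac{D+L/D+Q}{n}\Big\},\qquad Q=\min\{L\log D,\ D^{2/3}n^{1/3}\}.
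\]

\begin{theorem}\label{t1}
Suppose that Assumptions \ref{a1} and \ref{a2} hold and that $L^2D^2\log D\ge S_n$. Then
\[
c\,\Delta_n\le\sup_{f_0\in\mathcal H^\beta}\Ex(f_0)\le C(\psi_n+\Delta_n).
\]
If the noise is $\mathcal N(0,\sigma^2)$ and independent of $X$, the supremum is of exact order $\psi_n+\Delta_n$.
\end{theorem}

\begin{remark}
The condition $L^2D^2\log D\ge S_n$ makes the network large enough to approximate $\mathcal H^\beta$. Both regression architectures of \cite{Mai} satisfy it for large $n$. For $D\le n$, the price passes through five regimes as the depth grows:
\[
\Delta_n\asymp
\begin{cases}
D/n, & L\le D/\log D,\\
L\log D/n, & D/\log D\le L\le D^{2/3}n^{1/3}/\log D,\\
(D/n)^{2/3}, & D^{2/3}n^{1/3}/\log D\le L\le D^{5/3}n^{1/3},\\
L/(nD), & D^{5/3}n^{1/3}\le L\le nD,\\
1, & L\ge nD.
\end{cases}
\]
Here $D$ is the cost of switching off most of one layer, $L\log D$ is the cost of cancelling the growth of the signal, and $L/D$ is the cost of keeping different inputs distinguishable.
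\end{remark}

\begin{corollary}\label{c1}
Let $n\to\infty$ under the conditions of Theorem \ref{t1}.
\begin{enumerate}
\item[(a)] The worst-case excess risk tends to zero if and only if $D=o(n)$ and $L=o(nD)$.
\item[(b)] It is $O(\psi_n)$ if and only if $D+L/D+Q=O(S_n)$.
\item[(c)] For square networks $L=D$, it is $O(\psi_n)$ if and only if $D\log D=O(S_n)$, and it tends to zero if and only if $D=o(n)$.
\end{enumerate}
\end{corollary}

For example, the single network $L=D=\lceil n^{1/4}\rceil$ attains the rate $\psi_n$ for every $\beta<3d/2$ and for no other $\beta$. The upper bound in Theorem \ref{t1} follows from an oracle inequality that requires no smoothness.

\begin{prop}\label{p1}
Suppose that Assumptions \ref{a1} and \ref{a2} hold. For all $d<w\le D$, $1\le\ell\le L/20$ and $f^*\in\mathcal F(w,\ell)$,
\[
\Ex(f_0)\le C\Big(\|f^*-f_0\|^2+\frac{H(w,\ell)}n+\Delta_n\Big),
\]
where $H(w,\ell)=\ell D+\ell w^2(\ell\log w+\log n)$.
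\end{prop}

\subsection{The step-function regime}

Let $K(\theta)\in\mathbb N\cup\{\infty\}$ be the least $K$ such that $f_\theta$ takes at most $K$ values outside a set of measure at most $D^{-L/10}+2^{-D/10}$. Put $k_n=(n/D)^{1/3}$.

\begin{theorem}\label{t2}
Suppose that Assumptions \ref{a1} and \ref{a2} hold, that $D\le n$, and that $S_n+L/D\le k_nD\le L\log D$. Then, for all $f_0\in\mathcal H^\beta$ and all integers $K\ge2$,
\[
\E\,\post\{K(\theta)>K\}\le C\Big(\frac{k_n}K+\frac{k_nD}{L\log D}\Big).
\]
Suppose in addition that $k_nD=o(L\log D)$, and fix a nonconstant, continuously differentiable $f_0\in\mathcal H^\beta$. Then for large $n$, with constants depending also on $f_0$,
\[
\Ex(f_0)\asymp(D/n)^{2/3},\qquad \E\,\post\{K(\theta)\le K\}\le C(K/k_n)^2.
\]
\end{theorem}

\begin{remark}
The rate $(D/n)^{2/3}$ thus holds for each smooth nonconstant target, and $K(\theta)$ is of order $k_n$ in probability. With $D\asymp\sqrt n$, $L\asymp n$ and $\beta>d/4$, a network with about $n^2$ parameters returns a function with about $n^{1/6}$ levels, and its risk is of order $n^{-1/3}$.
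\end{remark}

Dead layers are usually regarded as a defect of the ReLU \cite{RR}. Here they keep the method consistent at large depth, as the following comparison shows.

\begin{prop}\label{p2}
Replace $\phi$ by the leaky ReLU $\max(z,\nu z)$, with $0<\nu\le1$ fixed, and let Assumption \ref{a2} hold. There are $c,C>0$, depending also on $\nu$, such that $\Ex(0)\ge c$ whenever $D\ge C$ and $L\log D\ge Cn$.
\end{prop}

\begin{remark}
Our lower bounds concern a draw from the posterior, whose risk is the one studied in \cite{Mai}. By convexity the upper bounds also hold for the posterior mean, but we claim no lower bound for it. The term $D/n$ is attained at targets near the truncation level. The terms involving the depth are attained at linear targets.
\end{remark}

\section{Results for binary classification}\label{s4}
\subsection{Setting}

Now let $Y\in\{-1,1\}$ with $\mathbb P(Y=1|X)=(1+e^{-f_0(X)})^{-1}$, where $X\sim\mu$ and $\|f_0\|_\infty\le1$. Define $R$, $r_n$, $\post$ and $\Ex$ from the logistic loss $\log(1+e^{-yf(x)})$.

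\subsection{Excess risk for the cross-entropy loss}

\begin{theorem}\label{t3}
Let $\lambda=\tau n$ with $\tau\in(0,1)$ fixed. If Assumption \ref{a1} holds and $L^2D^2\log D\ge S_n$, then
\[
\sup_{f_0\in\mathcal H^\beta}\Ex(f_0)\asymp\psi_n+\Delta_n .
\]
Corollary \ref{c1}, Theorem \ref{t2} and Propositions \ref{p1} and \ref{p2} also hold, with this choice of $\lambda$ in place of Assumption \ref{a2}.
\end{theorem}

\begin{remark}
The rate $\psi_n$ is faster than the rate $n^{-\beta/(\beta+d)}$ discussed in \cite{Mai}, because the logit $f_0$ is bounded here.
\end{remark}

\section{Conclusion}

We have determined, up to constants, how width and depth affect the Gibbs posterior of a fully connected ReLU network with standard Gaussian priors. The method tolerates far larger networks than a parameter count suggests, and at large depth it remains consistent by producing step functions. Widths below $\log n$ and the risk of the posterior mean in the step-function regime are left open.

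\appendix
\section{Proof}\label{sp}

The constants $c,C$ do not depend on $L_0,D_0$, which are enlarged whenever needed. Both models are treated together.

\subsection{Auxiliary lemmas}

We call $(x^{(j)},1)$ the \emph{state} at layer $j$. Given a state $u$, the next pre-activation vector is $|u|G$, where $G$ is standard Gaussian in $\mathbb R^D$. By Chernoff bounds, with probability at least $1-e^{-cD}$,
\begin{equation}\label{typ}
\#\{i:G_i>0\}\ge \frac D4,\qquad \sum_i\phi(G_i)\ge \frac D4,\qquad \frac D4\le|\phi(G)|^2\le D-1 .
\end{equation}
Given that $N\ge1$ coordinates are positive, $|\phi(G)|$ has law $\chi_N$, and $\E\chi_N^{-1/2}\le CN^{-1/4}$. Hence
\begin{equation}\label{neg}
\E\big[|\phi(G)|^{-1/2};\ \phi(G)\ne0\big]\le CD^{-1/4}.
\end{equation}

\begin{lemma}[Theorem 3.1 in \cite{Nagler}]\label{approx}
There are $A\in\mathbb N$ and $C$, depending on $\beta,d$, with the following property. For all integers $N\ge2$ and $J\ge1$, every $f\in\mathcal H^\beta$ is within uniform distance $C(N^2J^2\log N)^{-\beta/d}$ of a ReLU network with $AJ$ hidden layers, width at most $AN$ and parameters in $[-1,1]$.
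\end{lemma}

The next lemma combines the standard PAC-Bayesian argument \cite{Catoni,Alquier} with the principle, used for lower bounds in \cite{Castillo}, that sets of very small prior mass have small posterior mass. It holds for any activation. Let
\[
\Gamma(f_0)=1+\inf_\rho\big\{\mathrm{KL}(\rho,\pi)+n\E_{\theta\sim\rho}\|f_\theta-f_0\|^2\big\}.
\]
Conditioning $\pi$ on a ball gives $\Gamma(f_0)\le1+n\varepsilon^2-\log\pi(\|f_\theta-f_0\|\le\varepsilon)$ for every $\varepsilon>0$.

\begin{lemma}\label{pb}
We have $\Ex(f_0)\asymp\E\,\E_{\post}\|f_\theta-f_0\|^2\le C\Gamma(f_0)/n$. If $\pi(\mathcal A)\le e^{-M}$ with $M>0$, then $\E\,\post(\mathcal A)\le C\Gamma(f_0)/M$.
\end{lemma}

\begin{proof}
Put $h=f_\theta-f_0$, so that $|h|\le2$. Let $U$ be the loss of $f_\theta$ minus that of $f_0$ at one observation.

In regression, $U=h^2-2\epsilon h$ and $\E U=\|h\|^2$. Assumption \ref{a2} gives $\E(e^{s\epsilon}|X)\le e^{s^2\sigma^2}$ for $|s|\le1/(2\varsigma)$, and so $\E(e^{-\tau U}|X)\le e^{-\tau h^2/2}$.

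In classification, $F(y)=\log(1+e^y)$ satisfies $1/6\le F''\le1/4$ on $[-1,1]$. Therefore $\|h\|^2/12\le\E U\le\|h\|^2/8$, and
\[
\E(e^{-\tau U}|X)=e^{F(\tau f_\theta+(1-\tau)f_0)-\tau F(f_\theta)-(1-\tau)F(f_0)}\le e^{-\tau(1-\tau)h^2/12}.
\]

In both cases, $Z=\lambda(r_n(\theta)-r_n(f_0))$ satisfies $\E Z\le Cn\|h\|^2$ and $\E e^{-Z}\le e^{-cn\|h\|^2}$. With this $c$, put $V=cn\|h\|^2+M\mathbf 1_{\mathcal A}$. The Donsker--Varadhan formula and the minimizing property of $\post$ give, for any fixed $\rho$,
\begin{align*}
\E_{\post}V&\le\E_{\post}Z+\mathrm{KL}(\post,\pi)+\log\E_\pi e^{V-Z}\\
&\le\E_\rho Z+\mathrm{KL}(\rho,\pi)+\log\E_\pi e^{V-Z}.
\end{align*}
By Jensen's inequality, the last term has expectation at most $\log\E_\pi e^{M\mathbf 1_{\mathcal A}}\le\log2$. Both claims follow.
\end{proof}

\subsection{Lower bounds on the prior mass}

\begin{lemma}\label{mass}
Let Assumption \ref{a1} hold, with $D\le n$ and $L\le nD$. Let $f^*$ and $H=H(w,\ell)$ be as in Proposition \ref{p1}.
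\begin{enumerate}
\item[(i)] $\pi(\|f_\theta-f^*\|_\infty\le4/n)\ge e^{-C(H+L\log D)}$.
\item[(ii)] For $\eta\in[1/n,1]$ and integers $16\le k\le\min(n,L/4)$,
\[
\pi(\|f_\theta-\eta f^*\|_\infty\le16\eta/k)\ge e^{-C(H+L/D+kD)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We impose events layer by layer. The \emph{cost} of an event is minus the logarithm of its probability given the preceding layers. Weights leaving a neuron that vanishes identically need no constraint.

\emph{Step 1: computing $f^*$.} Pad $f^*$ to width $w$. Multiply its first-layer weights and all its biases by $\gamma=(2w)^{-\ell-2}$. By homogeneity the output becomes $\gamma f^*$, and every hidden neuron is at most $1/(2w)$. Next multiply the output layer by $1-1/n$ and add $1$ to its bias. Place this network in the first $w$ neurons of layers $1,\dots,\ell$ and the first neuron of layer $\ell+1$.

Changing each of its $O(\ell w^2)$ parameters by at most $\xi_0\le1$ changes each neuron by at most $\xi_0(Cw)^{\ell+2}$. We can thus keep all these changes below $\gamma/n$ at cost $C\ell w^2(\ell\log w+\log n)$. The hidden neurons then stay below $1/w$.

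Any other neuron in layers $2,\dots,\ell+1$ vanishes identically if its bias is below $-2$ and its $w$ relevant weights have average absolute value at most $2$. In layer $1$ it suffices that all its parameters are negative. Each of these events has probability at least $c$, so their total cost is at most $C\ell D$. Layer $\ell+1$ now has a single nonzero neuron, equal to $1+\gamma t(x)$, where
\[
\|t\|_\infty\le1,\qquad\|t-f^*\|_\infty\le2/n .
\]
Put $\delta_0=e^{-8L/D}(LD)^{-2}$. Give the first neuron of layer $\ell+2$ a weight in $[\delta_0/2,\delta_0]$ and a bias in $[1,2]$, and switch off the others by negative parameters. This neuron equals $a+\delta t(x)$, with $a\in[1,3]$ and $\gamma\delta_0/2\le\delta\le\delta_0$. Since $\log(LD)\le C(D+L/D)$, Step 1 costs at most $C(H+L/D)$.

\emph{Step 2: crossing $m$ typical layers}, where $L/2\le m\le L$. The state is now $u_0+tv_0$, with $u_0=(ae_1,1)$ and $v_0=(\delta e_1,0)$. Let $u_j$ be the state $j$ layers later for $t=0$, and let $v_j$ be its derivative in $t$ there. Write $v_j=\kappa_ju_j+v_j^\perp$ with $v_j^\perp\perp u_j$, and put
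\[
\alpha_j=|v_j^\perp|/|u_j|,\qquad \zeta_j^2=|v_j|^2/|u_j|^2=\kappa_j^2+\alpha_j^2 .
\]
Then $\zeta_0\le\delta$ and $\alpha_0\ge\delta/10$. The next affine map sends $u_j$ to $|u_j|G$ and $v_j$ to $|u_j|(\kappa_jG+\alpha_jG')$, where $G,G'$ are independent standard Gaussian vectors. Let $I=\{i:G_i>0\}$ have $N$ elements, and let $P$ be the projection of $\mathbb R^I$ onto $G_I^\perp$. As $|u_j|\ge1$,
\[
\zeta_{j+1}^2\le\frac{|\kappa_jG_I+\alpha_jG_I'|^2}{|G_I|^2},\qquad
\alpha_{j+1}^{-2}\le\alpha_j^{-2}\,\frac{|G_I|^2+1}{|PG_I'|^2}.
\]
Given $I$, the variables $|G_I|^2$ and $|PG'_I|^2$ are independent, with laws $\chi^2_N$ and $\chi^2_{N-1}$. For $N\ge D/4$, the conditional means of the two right-hand sides are therefore at most
\[
\zeta_j^2\frac N{N-2}\le\zeta_j^2e^{16/D}\qquad\text{and}\qquad\alpha_j^{-2}\frac{N+1}{N-3}\le\alpha_j^{-2}e^{32/D}.
\]
Since $L\le n^2\le e^{2D/D_0}$, \eqref{typ} holds in all $m$ layers with probability at least $0.99$. We iterate the two moment bounds on the event that $N\ge D/4$ so far, and apply Markov's inequality. With probability at least $0.9$ we obtain \eqref{typ} in all $m$ layers, together with
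\[
\max_{j\le m}\zeta_j\le\bar\zeta:=\frac1{100LD},\qquad\alpha_m\ge\frac{\delta e^{-16L/D}}{100}.
\]
If $\zeta_j\le\bar\zeta$, a pre-activation evaluated at $u_j+tv_j$ can vanish for some $|t|\le1$ only if $|G_i|\le2\bar\zeta|G_i'|$. This has probability at most $2\bar\zeta$. By a union bound over at most $LD$ neurons, with probability at least $1/2$ all the above holds and the final state is exactly $u_m+tv_m$ for all $|t|\le1$.

Put $M=|v_m^\perp|=\alpha_m|u_m|$. By \eqref{typ}, $(D/4)^{L/4}\le|u_m|\le4D^{L/2}$. Also $\gamma\ge(2D)^{-L/16}$, because $\ell+2\le L/16$. For large $L_0,D_0$ it follows that
\[
L\le D^{L/8}\le M\le|u_m|,\qquad\log(1/\alpha_m)\le C(H+L/D).
\]
A neuron of the following layer has pre-activation $U+tV$, where $U\sim\mathcal N(0,|u_m|^2)$ and, given $U$, $V\sim\mathcal N(\kappa_mU,M^2)$. Thus
\begin{equation}\label{dens}
(U,V)\text{ has density at least }c/(|u_m|M)\text{ on }[-2M,2M]^2 .
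\end{equation}

\emph{Step 3: proof of (i).} Take $m=L-\ell-2$, and require $|U|\le1/n$ and $|V-1|\le1/n$ for the output neuron. By \eqref{dens} this costs at most $C(L\log D+\log n)$. Then $\|g_\theta-f^*\|_\infty\le4/n$, and truncation does not increase this distance.

\emph{Step 4: proof of (ii).} Take $m=L-\ell-k-3$, and number the remaining hidden layers $0,\dots,k$. Put
\[
\Lambda=M/k\ge1,\qquad T=k/2-kt/4\in[k/4,3k/4],\qquad\xi=1/(200k^3).
\]
We use three neurons $p_j,q_j,s_j$ in layer $j$. The first two count down from $T$ at scale $\Lambda$, and the third counts the layers that remain after they vanish.

In layer $0$, we require the coefficients $(U,V)$ of $p_0$ and $q_0$ to be within $\xi\Lambda$ of those of $\Lambda T$ and $\Lambda(T-1)$. By \eqref{dens}, each requirement has probability at least $c\xi^2\alpha_m/k^2$. All other neurons, including $s_0$, must vanish for $|t|\le1$. Each does so with probability at least $1/2-2\bar\zeta$.

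In layers $1,\dots,k$, consider the nominal recursion
\[
p_{j+1}=\phi(q_j),\qquad q_{j+1}=\phi(2q_j-p_j),\qquad s_{j+1}=\phi(s_j+1-p_j).
\]
We require each of its twelve parameters, including the zero ones, to lie \emph{below} its nominal value by at most $\xi$. Each pre-activation is then lowered by an amount in $[0,\xi(1+p_j+q_j+s_j)]$. In particular $s_j\le j$. Every other neuron is switched off by making its four relevant parameters negative.

Fix $t$, and let $j_*$ be the first $j$ with $p_jq_j=0$, or $\infty$ if there is none. We claim that for $j\le\min(j_*,k)$ the pre-activations of $p_j,q_j$ are within $\Lambda/10$ of $\Lambda(T-j)$ and $\Lambda(T-j-1)$. Indeed, before $j_*$ the pair evolves, up to errors, by the matrix $B=\left(\begin{smallmatrix}0&1\\-1&2\end{smallmatrix}\right)$, which maps each of these target pairs to the next. By induction, each error is at most $4\xi\Lambda k$. For $i\le k$, the matrix $B^i=\mathrm{Id}+i(B-\mathrm{Id})$ has operator norm at most $3k$ for the maximum norm. The accumulated error is thus at most $3k(2\xi\Lambda+4\xi\Lambda k^2)\le\Lambda/10$, which proves the claim.

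The claim gives $q_{j_*}=0$ and $T-1.1\le j_*\le T+0.1$. Because the perturbations are downward, $p_j=q_j=0$ for all $j>j_*$. For $j\le j_*-2$ we have $p_j\ge1$, so $s_{j_*-1}=0$. The counter increases by at most $1$ per layer, and from layer $j_*+1$ on it increases by at least $1-2\xi k$. Hence $|s_k-(k-T)|\le3$, that is,
\[
|4s_k/k-2-t|\le12/k .
\]
Finally, we require the output weight of $s_k$ to be within $\eta/k^2$ of $4\eta/k$, and the output bias to be within $\eta/k$ of $-2\eta$. Then $|g_\theta-\eta t|\le14\eta/k$, and so $\|f_\theta-\eta f^*\|_\infty\le16\eta/k$. Since $\log k$ and $\log(1/\eta)$ are at most $\log n\le D$, Step 4 costs at most $C(kD+\log(1/\alpha_m))$.
\end{proof}

\subsection{Upper bounds on the prior mass}

Assumption \ref{a1} is in force in this subsection.

\begin{lemma}\label{steps}
If $L\le n^2$, then $\pi(K(\theta)>K)\le D^{-L/10}+e^{-KD/4}$ for all integers $K\ge2$.
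\end{lemma}

\begin{proof}
Let $Z_j$ be the set of inputs at which layer $j$ is dead. The function $f_\theta$ is constant on each $Z_j$. Let $\mathcal U$ be the set of inputs outside $\bigcup_jZ_j$ at which $|g_\theta|<1$. At all remaining inputs, $f_\theta=\pm1$.

Fix $x$. Each layer multiplies the norm of the state by at least an independent copy of $|\phi(G)|$. Given the last state $u$, the event $|g_\theta(x)|<1$ has probability at most $|u|^{-1}\le|u|^{-1/2}$. By \eqref{neg}, $\E_\pi\mu(\mathcal U)\le(CD^{-1/4})^L\le D^{-L/5}$. So $\mu(\mathcal U)\le D^{-L/10}$ except with probability $D^{-L/10}$.

Call layer $j$ heavy if $\mu(Z_j)>2^{-D/8}$. Given the earlier layers, $\mu(Z_j)$ has mean $2^{-D}$, so layer $j$ is heavy with conditional probability at most $2^{-7D/8}$. As $L\le2^{D/40}$, the probability of at least $K-1$ heavy layers is at most $(L2^{-7D/8})^{K-1}\le e^{-KD/4}$. The sets $Z_j$ of the other layers have total measure at most $L2^{-D/8}\le2^{-D/10}$. Outside these sets and $\mathcal U$, only the values $\pm1$ and one value per heavy layer occur.
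\end{proof}

The next proof turns the drift computed in \cite{JN} into a moment bound that allows biases and dead layers.

\begin{lemma}\label{collapse}
$\E_\pi\mathrm{Var}_\mu(f_\theta)\le Ce^{-cL/D}$.
\end{lemma}

\begin{proof}
Fix two inputs, and normalize their states at some layer to unit vectors. Let $\delta$ be the distance and $\vartheta\le\pi/2$ the angle between these vectors, and let $s,s'$ be their last coordinates. Equal vectors stay equal, so assume $\delta>0$ and put $\omega=|s-s'|/\delta\le1$. The next states are proportional to $a=(\phi(z),s)$ and $a'=(\phi(z'),s')$, where the $(z_i,z_i')$ are independent standard Gaussian pairs with correlation $\cos\vartheta$. Marking the next layer by $+$, we have
\begin{equation}\label{chord}
\delta_+^2=\frac{|a-a'|^2-(|a|-|a'|)^2}{|a||a'|}.
\end{equation}
The formula $\E\phi(z_1)\phi(z_1')=(\sin\vartheta+(\pi-\vartheta)\cos\vartheta)/(2\pi)$ of \cite{CS} gives
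\[
m:=\frac{2\E(\phi(z_1)-\phi(z_1'))^2}{\delta^2}=1-\frac{\sin\vartheta-\vartheta\cos\vartheta}{\pi(1-\cos\vartheta)}\in[1/2,1),
\]
and $m\to1$ as $\vartheta\to0$. Define
\[
\xi=\frac{2|\phi(z)-\phi(z')|^2}{Dm\delta^2}-1,\quad A=\frac{2|\phi(z)|^2}D-1,\quad A'=\frac{2|\phi(z')|^2}D-1,
\]
and $B=(A-A')/\delta$. Each of these four variables is an average of $D$ independent centered terms. The terms are sub-exponential uniformly in $\vartheta$, because $(z_1-z_1')/\delta$ is standard Gaussian. By Bernstein's inequality, the event $\mathcal G$ that all four variables are at most $D^{-2/5}$ in absolute value satisfies $\mathbb P(\mathcal G^c)\le Ce^{-cD^{1/5}}$. We have $D\E A^2=D\E A'^2=5$. The quantities $D\E\xi^2$ and $D\E B^2$ depend only on $\vartheta$, and by dominated convergence they tend to $5$ and $8$ as $\vartheta\to0$.

On $\mathcal G$, we have $|a|^2-|a'|^2=\frac D2\delta(B+O(1/D))$ and $(|a|+|a'|)^2=2D(1+O(D^{-2/5}))$. The numerator in \eqref{chord} is therefore
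\[
\tfrac D2\delta^2\big[m(1+\xi)+2\omega^2/D-B^2/4+O(D^{-6/5})\big],
\]
and the denominator is at least $\frac D2\sqrt{(1+A)(1+A')}$. Hence, on $\mathcal G$,
\begin{gather*}
\log(\delta_+^2/\delta^2)\le\log m+Z+CD^{-6/5},\\
Z=\xi-\frac{A+A'}2-\frac{\xi^2}2+\frac{A^2+A'^2}4+\frac{2\omega^2/D-B^2/4}m .
\end{gather*}
For all $\vartheta$ we have $|\E Z|+\E Z^2\le C/D$. The limits above show that $D\E Z\le-3/2+4\omega^2$ when $\vartheta$ is below an absolute constant $\vartheta_0$. For $\vartheta\ge\vartheta_0$ we have instead $m\le1-c$. Now use $e^y\le1+y+y^2$ for $|y|\le1$, noting that the right side is positive for all $y$. For a small absolute constant $q\le1/8$ and large $D$, both cases give
\[
\E[(\delta_+/\delta)^q;\mathcal G]\le1-\frac{0.6\,q}D+\frac{2q\omega^2}D .
\]

If $\phi(z)=\phi(z')=0$, then $\delta_+=0$. Otherwise we use $\delta_+\le2|a-a'|/\max(|a|,|a'|)$. Since $\E|a-a'|^2\le(D+1)\delta^2$, the Cauchy--Schwarz inequality and \eqref{neg} give $\E(\delta_+/\delta)^{1/4}\le C$. Thus $\E[(\delta_+/\delta)^q;\mathcal G^c]\le C\,\mathbb P(\mathcal G^c)^{1/2}$. Moreover, $|s_+-s_+'|=\big|s/|a|-s'/|a'|\big|$ is always at most $\delta_+$, and is at most $C\delta/\sqrt D$ on $\mathcal G$. Using $\omega^2\le\omega^q$, we conclude that for large $D$,
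\[
\E\delta_+^q\le\Big(1-\frac q{2D}\Big)\delta^q+\frac{2q}D|s-s'|^q,\qquad\E|s_+-s'_+|^q\le\frac q4\delta^q .
\]
So $V=\delta^q+|s-s'|^q/D$ satisfies $\E V_+\le(1-q/(4D))V$. At the last hidden layer this yields $\E\delta^q\le3e^{-qL/(4D)}$.

The two outputs are $y/\max(|y|,s)$ and $y'/\max(|y'|,s')$, where $y,y'$ are standard Gaussian and $y-y'\sim\mathcal N(0,\delta^2)$. Their difference is at most $2$, and also at most $(2|y-y'|+\delta)/|y|$. Its conditional second moment is therefore at most $4\E[(2|y-y'|+\delta)^q|y|^{-q}]\le C\delta^q$. Integrating over the two inputs proves the lemma.
\end{proof}

\begin{lemma}\label{width}
If $L\le D^3$, then $\pi\big(\mu\{|g_\theta|<1\}\ge1/2\big)\le e^{-cD}$.
\end{lemma}

\begin{proof}
Let $N=8\lfloor c_0D\rfloor$, with $c_0$ small. Consider the grid $y_j=((j-1+v)/N,y)$, $1\le j\le N$, where $(v,y)$ is uniform on $[0,1]\times[0,1]^{d-1}$. A set of measure at least $1/2$ contains at least $N/4$ grid points with probability at least $1/3$. By Fubini's theorem, it suffices to fix the grid and bound the probability that $|g_\theta|<1$ at $N/4$ of its points. Let $\Sigma_i$ be the $N\times N$ Gram matrix of the vectors $y_j^{(i)}$.

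Say that a first-layer neuron marks $j$ if its first weight is in $[1,2]$ and its pre-activation at $y_j$ is in $[1/(2N),1/N]$. Such a neuron vanishes at $y_1,\dots,y_{j-1}$ and marks no other index. A given neuron marks a given index with probability at least $c/N$. So fewer than $N/8$ indices are unmarked, except with probability $2^Ne^{-cD}$. For any set $J$ of marked indices, the marking neurons give a triangular minor. The Cauchy--Binet formula then gives $\det\Sigma_1[J]\ge(2N)^{-2\#J}$.

For the later layers we use the small-ball method \cite{KM}. Given layer $i$, we have $\Sigma_{i+1}=\sum_{r\le D}\phi(z_r)\phi(z_r)^\top$, where the $z_r$ are independent centered Gaussian vectors with a common covariance $\succeq\Sigma_i$. Since $z=\phi(z)-\phi(-z)$, symmetry gives
\[
\mathbb P\big(|a^\top\phi(z_r)|\ge\tfrac14(a^\top\Sigma_ia)^{1/2}\big)\ge0.3\qquad\text{for all }a\in\mathbb R^N .
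\]
Unions of two half-spaces of $\mathbb R^N$ have VC dimension at most $CN$. If $c_0$ is small, the Vapnik--Chervonenkis inequality shows that all the corresponding empirical frequencies are at least $0.2$, except with probability $e^{-cD}$. In that case $\Sigma_{i+1}\succeq(D/80)\Sigma_i$.

Outside an event of probability $(2^N+L)e^{-cD}$, every set of $N/4$ indices thus contains a set $J$ of $N/8$ indices with
\[
\det\Sigma_L[J]\ge\big[(D/80)^{L-1}/(4N^2)\big]^{N/8}\ge16^N .
\]
Given the hidden layers, the probability that $|g_\theta(y_j)|<1$ for all $j\in J$ is at most $(\det\Sigma_L[J])^{-1/2}\le4^{-N}$. A union bound over at most $2^N$ sets completes the proof.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Proposition \ref{p1}]
By Lemma \ref{pb}, it suffices to show that
\begin{equation}\label{gam}
\Gamma(f_0)\le C\big(n\|f^*-f_0\|^2+H(w,\ell)+n\Delta_n\big).
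\end{equation}
If $\Delta_n=1$, this follows from $\Gamma(f_0)\le1+4n$. Otherwise $D\le n$ and $L\le nD$. If $Q=L\log D$, apply Lemma \ref{mass}(i). If not, then $Q=k_nD$ and $L\ge k_nD/\log D$. In this case $k=\lceil16k_n\rceil$ is admissible in Lemma \ref{mass}(ii) with $\eta=1$, and $kD+n/k^2\le CQ$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
\emph{Upper bound.} In Lemma \ref{approx}, start from $(N,J)=(2,1)$. Increase $N$ by unit steps up to $\lfloor D/(A+d)\rfloor$, and then $J$ up to $\lfloor L/(20A)\rfloor$, stopping as soon as $N^2J^2\log N\ge S_n$. Each step multiplies this product by at most $4$, and its largest possible value is at least $cS_n$. We therefore end with $N^2J^2\log N\asymp S_n$.

Put $w=(A+d)N$ and $\ell=AJ$. Dividing the approximant by the larger of $1$ and its supremum norm at most doubles the error. This gives $f^*\in\mathcal F(w,\ell)$ with $\|f^*-f_0\|_\infty^2\le C\psi_n$. From $S_n\le Cw^2\ell^2\log w$ we get $\log n\le C\ell\log w$. Also, either $J=1$ or $D\le2w$. Hence $H(w,\ell)\le C(S_n+D)$, and \eqref{gam}, or the trivial bound if $\Delta_n=1$, gives
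\begin{equation}\label{gam2}
\Gamma(f_0)\le C(S_n+n\Delta_n)\qquad\text{for all }f_0\in\mathcal H^\beta.
\end{equation}
Lemma \ref{pb} now gives the upper bound.

For the lower bound, write $\Ex^*$ for the supremum. The ball $\mathcal H^\beta$ contains $\eta x_1$ and the constant $1-\eta$ for all $\eta\in[0,1]$.

\emph{The term $L/D$.} Suppose that $L\ge C_1D^2$. Take $f_0=\eta x_1$ with $\eta^2=c_1\min\{1,L/(nD)\}$. With prior probability at least $c\eta2^{-(d+2)D}$, all first-layer parameters are negative, the last hidden layer is dead, and $|b_{L+1}|\le\eta$. Then $\|f_\theta-f_0\|\le2\eta$, so
\[
\Gamma(f_0)\le C\big(D+\log(1/c_1)+c_1L/D\big).
\]
On $\mathcal A=\{\|f_\theta-f_0\|\le\eta/10\}$ we have $\mathrm{Var}_\mu(f_\theta)\ge\eta^2/30$. Lemma \ref{collapse} gives $\pi(\mathcal A)\le C(n/c_1)e^{-cL/D}$. Choose $c_1$ small and then $C_1$ large, recalling that $\log n\le D\le L/(C_1D)$. Lemma \ref{pb} yields $\E\post(\mathcal A)\le1/2$, and hence $\Ex^*\ge c\min\{1,L/(nD)\}$.

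\emph{The term $D$.} Suppose that $L<C_1D^2$, so that $L\le D^3$. Take $f_0=1-\eta$ with $\eta^2=c_2\min\{1,D/n\}$. Let $\rho$ be the prior with the mean of each output weight shifted to $12\sqrt{(\log n)/D}$. Then $\mathrm{KL}(\rho,\pi)=72\log n$. If \eqref{typ} holds at $x$ in the last hidden layer, the conditional $\rho$-probability of $g_\theta(x)<1$ is at most
\[
\mathbb P\big(\mathcal N(0,1)>3\sqrt{\log n}-1\big)\le n^{-2}.
\]
Thus $\E_\rho\|f_\theta-1\|^2\le8/n^2$ and $\Gamma(f_0)\le C(\log n+c_2D)$. For $c_2$ small and $D_0$ large, the event in Lemma \ref{width} has expected posterior mass at most $1/2$. Outside it, $\|f_\theta-f_0\|^2\ge\eta^2/2$. Together with the previous case, this shows that for all $L$,
\begin{equation}\label{low}
\Ex^*\ge c\min\{1,(D+L/D)/n\}.
\end{equation}

\emph{The term $Q$.} Let $c_3<1$ be a small constant. By \eqref{low}, we may assume that $D+L/D\le n$ and $c_3Q\ge17(D+L/D)$. Put
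\[
k=\lfloor c_3Q/D\rfloor,\qquad K=\lceil Q/D\rceil,\qquad\eta^2=k^3D/n,\qquad f_0=\eta x_1 .
\]
Then $16\le k\le\min(k_n,L/4)$ and $1/n\le\eta\le1$. Apply Lemma \ref{mass}(ii) to $f^*=x_1\in\mathcal F(d+1,1)$, for which $H\le CD$. This gives
\[
\Gamma(f_0)\le C(L/D+kD+n\eta^2/k^2)\le Cc_3Q .
\]
By Lemma \ref{steps}, $\pi(K(\theta)>K)\le e^{-cQ}$. So $\E\post\{K(\theta)>K\}\le1/2$ if $c_3$ is small. The inputs at which $f_0$ is within $\eta/(8K)$ of one of $K$ given numbers have measure at most $1/4$. Therefore $K(\theta)\le K$ implies
\[
\|f_\theta-f_0\|^2\ge\frac{\eta^2}{256K^2}\ge\frac{cQ}n .
\]
With \eqref{low}, this proves $\Ex^*\ge c\Delta_n$.

For Gaussian noise, the minimax lower bound of \cite{Stone} applies to the posterior mean. By Jensen's inequality, $\Ex^*\ge c\psi_n$ as well.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
Parts (a) and (b) follow from the definition of $\Delta_n$. For (c), note also that $D^{2/3}n^{1/3}\lesssim S_n$ implies $D\lesssim S_n\sqrt{\psi_n}$, and hence $D\log D\lesssim S_n$.
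\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
The hypotheses imply $L\le n^2$ and $L^2D^2\log D\ge S_n$. By \eqref{gam2}, $\Gamma(f_0)\le Ck_nD$. Lemmas \ref{pb} and \ref{steps} give the first claim, and also $\Ex(f_0)\le Ck_n^{-2}$.

If $f_0$ is nonconstant and continuously differentiable, some partial derivative is bounded away from zero on a cube $I$. Then $\mu(I\cap\{|f_0-y|\le r\})\le Cr$ for all $y$ and $r$. For large $n$, the exceptional set in the definition of $K(\theta)$ has measure at most $\mu(I)/4$. Hence $K(\theta)\le K$ implies $\|f_\theta-f_0\|\ge c/K$. Markov's inequality now gives the bound on $\E\post\{K(\theta)\le K\}$. Finally, take $K=\lceil C'k_n\rceil$ with $C'$ large. The first claim gives $\E\post\{K(\theta)\le K\}\ge1/2$ for large $n$, so $\Ex(f_0)\ge ck_n^{-2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p2}]
Each layer now multiplies the norm of the state by at least $\nu|G|$. As in Lemma \ref{steps}, $\E_\pi\mu\{|g_\theta|<1\}\le D^{-L/5}$ for large $D$. Thus $\pi(\|f_\theta\|^2<1/2)\le2D^{-L/5}$. Since $\Gamma(0)\le1+n$, Lemma \ref{pb} bounds the expected posterior mass of this event by $1/2$ when $L\log D\ge Cn$.
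\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
The preceding proofs use the statistical model only through Lemma \ref{pb}, which covers both models, and through the minimax lower bound $c\psi_n$. The standard proof of the latter by Fano's method (see Chapter 2 of \cite{Tsy}) needs only that the Kullback--Leibler divergence between the laws of the sample under $f$ and $f'$ is at most $Cn\|f-f'\|^2$. In the logistic model this holds with $C=1/8$.
\end{proof}

\end{document}
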